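# A short convergence analysis of the Riemannian subspace limited-memory SR1 trust region method, with a correction

Claude

*Autonomous unpublished manuscript*

**Abstract** Wei and Yang state two theorems for their subspace limited-memory SR1 trust region method on a $d$-dimensional Riemannian manifold: global convergence and local $d+1$-step superlinear convergence. We give a short direct proof of the first under its original hypotheses. The second is false as stated, and we give smooth counterexamples in the plane with memory $m=0$ and $m=2$. We prove its conclusion under two additional hypotheses: $m\ge d$, and the usual SR1 denominator test holds at all late updates. Neither can be omitted. The proof consists of one rescaling and the fact that $d+1$ vectors in $\mathbb R^d$ are linearly dependent.

**Keywords** Subspace method · Riemannian optimization · SR1 update · Superlinear convergence · Counterexample

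## 1 Introduction

Let $f$ be a real-valued function on a Riemannian manifold $\mathcal M$ of dimension $d$, and consider

$$\min f(x)\quad\text{s.t.}\quad x\in\mathcal M. \tag{1.1}$$

Trust region methods for (1.1) are described in [1]. When the Hessian is unavailable, it can be replaced by a symmetric rank-one (SR1) approximation. In $\mathbb R^d$, multi-step superlinear convergence of SR1 was obtained by Khalfan, Byrd and Schnabel [9] for line searches and by the same authors [5] for trust regions. Huang, Absil and Gallivan [8] carried the latter result to manifolds. These analyses concern full memory and assume a lower bound on the SR1 denominators. They rest on a quantitative lemma showing that, among sufficiently many consecutive steps, there is one along which the Hessian approximation is accurate.

Wei and Yang [14] keep only $m$ correction pairs and minimize the model on a subspace of dimension at most $2m+1$. They state global convergence [14, Theorem 41] and local $d+1$-step superlinear convergence [14, Theorem 42]. The latter depends on a limited-memory version of the quantitative lemma [14, Lemma 45], whose proof is omitted.

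We prove the global theorem at full strength. **The local theorem cannot be proved at full strength, because it is false**, and so is the lemma on which it depends. We prove a corrected version, which adds the hypothesis $m\ge d$ and the denominator test, and drops the full-rank and Lipschitz-Hessian hypotheses of [14]. It gives no rate in the large-scale regime $m<d$.

The global proof is a condensed form of the classical radius argument; see [13], and [4] for manifolds. The main simplification is in the local proof. If the rate fails, the rescaled iterates converge to an exact run on a quadratic, where the classical finite termination argument for SR1 [12, Theorem 6.1] gives a contradiction. This removes the quantitative lemma and all estimates involving parallel translation or inverse Hessians. Like [14], we assume that the subproblem residual is small, so our theorem does not replace the analysis of the trust region radius in [5, 8].

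Section 2 fixes notation and Sect. 3 recalls the method. Section 4 contains the convergence proofs, and Sect. 5 the counterexamples.

## 2 Notations and definitions

For $v\in T_x\mathcal M$, let $v^\flat=\langle v,\cdot\rangle$. If $A=[v_1,\dots,v_n]$ has columns in $T_x\mathcal M$, then $A^\flat:T_x\mathcal M\to\mathbb R^n$ denotes its adjoint. The Euclidean norm is written $|\cdot|$.

We fix a smooth retraction $R$ and a smooth isometric vector transport $\mathcal T_{x,y}:T_x\mathcal M\to T_y\mathcal M$; see [1]. For nearby points, $R_x^{-1}$ means the local inverse at $0_x$. In a chart, locally uniformly,

$$R_x(s)=x+s+O(|s|^2),\qquad \mathcal T_{x,y}=I+O(|x-y|). \tag{2.1}$$

**Definition 2.1** [1, Definition 7.4.1] The function $f\circ R$ is *radially Lipschitz continuously differentiable* if there are $\beta,\delta>0$ with the following property. For every $x$ and every unit $\xi\in T_x\mathcal M$, the function $\phi(t)=f(R_x(t\xi))$ satisfies $|\phi'(t)-\phi'(0)|\le\beta t$ for $0\le t<\delta$.

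Integrating this inequality gives

$$f(R_x(s))\le f(x)+\langle\operatorname{grad}f(x),s\rangle+\tfrac12\beta\|s\|^2\qquad(\|s\|\le\delta). \tag{2.2}$$

## 3 The Riemannian subspace method

### 3.1 The limited-memory SR1 operator

As in [14, Sect. 3], put

$$g_k=\operatorname{grad}f(x_k),\qquad s_k=R_{x_k}^{-1}(x_{k+1}),\qquad y_k=\mathcal T_{x_k,x_{k+1}}^{-1}g_{k+1}-g_k .$$

For $i\le k$, let $s_i^{(k)},y_i^{(k)}$ be $s_i,y_i$ transported to $T_{x_k}\mathcal M$. It will not matter whether this is done directly or one step at a time.

Let $l=\min\{m,k\}$, and let $\gamma_k=\|y_{k-1}\|^2/\langle s_{k-1},y_{k-1}\rangle$ for $k\ge1$. Let $\Psi_k$ have the columns $\psi_i=y_i^{(k)}-\gamma_ks_i^{(k)}$, $k-l\le i<k$. Let $N_k$ be the symmetric matrix whose $(i,j)$ entry is $\langle\psi_i,s_j^{(k)}\rangle$ for $i\le j$. The operator [14, (3.6)] is

$$\mathcal B_k=\gamma_k\,\mathbf{id}+\Psi_kN_k^{-1}\Psi_k^\flat, \tag{3.1}$$

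where the second term is absent if $l=0$.

Starting from $\mathcal B_{k,k-l}=\gamma_k\,\mathbf{id}$, consider also the SR1 updates

$$r_{k,j}=y_j^{(k)}-\mathcal B_{k,j}s_j^{(k)},\qquad \mathcal B_{k,j+1}=\mathcal B_{k,j}+\frac{r_{k,j}\,r_{k,j}^\flat}{\langle r_{k,j},s_j^{(k)}\rangle}\qquad(k-l\le j<k). \tag{3.2}$$

By [6, Theorem 5.1], if these denominators are all nonzero, then $N_k$ is invertible and $\mathcal B_{k,k}=\mathcal B_k$.

### 3.2 The subspace method

Let $A_k$ have as columns the vectors

$$g_k,\ s_{k-l}^{(k)},\dots,s_{k-1}^{(k)},\ y_{k-l}^{(k)},\dots,y_{k-1}^{(k)},$$

each normalized to length one. Put $\bar g_k=A_k^\flat g_k$ and $\bar B_k=A_k^\flat\mathcal B_kA_k$.

**Algorithm 1** [14] Choose $x_0$, $m\ge0$, $\gamma_0>0$, an initial radius $\hat\Delta>0$, $0<\tau_1<\tau_2<1$ and $0<c_1<1<c_2$. Set $\Delta_0=\hat\Delta$. For $k=0,1,\dots$:

1. Let $z_k$ minimize $\bar m_k(z)=f(x_k)+\bar g_k^Tz+\frac12z^T\bar B_kz$ subject to $|z|\le\Delta_k$, and put $s_k=A_kz_k$.
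2. Put $\mathrm{pred}=\bar m_k(0)-\bar m_k(z_k)$, $\mathrm{ared}=f(x_k)-f(R_{x_k}(s_k))$ and $\rho_k=\mathrm{ared}/\mathrm{pred}$. If $\rho_k<\tau_1$, replace $\Delta_k$ by $c_1\Delta_k$ and return to 1.
3. Put $x_{k+1}=R_{x_k}(s_k)$. Put $\Delta_{k+1}=c_2\Delta_k$ if $\rho_k>\tau_2$, and $\Delta_{k+1}=\Delta_k$ otherwise.

As in [14], we consider runs in which these formulas are defined and no $g_k$ vanishes.

## 4 Convergence analysis

### 4.1 Global convergence

**Assumption 4.1** There is $M>0$ such that $\|\mathcal B_k\|\le M$ for all $k$.

The following result contains [14, Theorem 41].

**Theorem 4.1** *Let $f$ be continuously differentiable and bounded below on $\{x:f(x)<f(x_0)\}$. Suppose that $f\circ R$ is radially Lipschitz continuously differentiable and that Assumption 4.1 holds. Then $\epsilon_k=\min_{j\le k}\|g_j\|$ satisfies $\sum_k\epsilon_k^2<\infty$. In particular, $\liminf_{k\to\infty}\|g_k\|=0$.*

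*Proof* Put $n=2m+1$, so that $\|A_kz\|\le\sqrt n\,|z|$, and put

$$\kappa=\min\Big\{\frac{1-\tau_1}{n(M+\beta)},\ \frac{\delta}{\sqrt n\,\epsilon_0},\ \frac{\hat\Delta}{\epsilon_0}\Big\}.$$

For a trial radius $\Delta$, test the model at $z=(-t,0,\dots,0)^T$. Since $M\kappa\le1$,

$$\mathrm{pred}\ge t\|g_k\|-\tfrac12Mt^2\ge\tfrac12t\epsilon_k\qquad(0\le t\le\min\{\Delta,\kappa\epsilon_k\}). \tag{4.1}$$

If $\Delta\le\kappa\epsilon_k$, then (2.2) and (4.1) give

$$\mathrm{pred}-\mathrm{ared}\le\tfrac12n(M+\beta)\Delta^2\le\tfrac12(1-\tau_1)\Delta\epsilon_k\le(1-\tau_1)\,\mathrm{pred},$$

so the step is accepted. Thus only radii larger than $\kappa\epsilon_k$ are reduced. Since $\epsilon_k$ is nonincreasing and $\hat\Delta\ge\kappa\epsilon_0$, induction shows that the radius accepted at iteration $k$ is at least $c_1\kappa\epsilon_k$. Taking $t=c_1\kappa\epsilon_k$ in (4.1), we get

$$f(x_k)-f(x_{k+1})\ge\tfrac12\tau_1c_1\kappa\,\epsilon_k^2 .$$

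Summing over $k$ proves the first assertion. The second follows because $\epsilon_k\to0$ and no $g_k$ is zero. □

### 4.2 Local convergence

The next two assumptions, together with Assumption 4.1, are among the hypotheses of [14, Theorem 42].

**Assumption 4.2** The function $f$ is $C^2$, and $x_k$ converges to a local minimizer $x^*$ at which $\operatorname{Hess}f(x^*)$ is positive definite.

**Assumption 4.3** For some $\theta>0$ and all large $k$, $|\bar B_kz_k+\bar g_k|\le|\bar g_k|^{1+\theta}$.

We add the standard SR1 denominator test, which is not assumed in [14].

**Assumption 4.4** There is $\nu>0$ such that, for all large $k$, every update in (3.2) satisfies

$$|\langle r_{k,j},s_j^{(k)}\rangle|>\nu\,\|r_{k,j}\|\,\|s_j^{(k)}\| .$$

We work in a chart in which $x^*=0$ and the metric at $0$ is Euclidean. Then

$$\operatorname{dist}(x_k,x^*)=(1+o(1))|x_k|,\qquad \langle u,v\rangle_{x_k}=u^Tv+o(|u||v|).$$

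Let $H$ be the matrix of $\operatorname{Hess}f(x^*)$. It is also the Jacobian at $0$ of the $C^1$ vector field $\operatorname{grad}f$, which vanishes there. By (2.1), $y_i=g_{i+1}-g_i+O(|s_i||g_{i+1}|)$. Hence, for $k-m\le i\le k$ and $k\to\infty$,

$$g_k=Hx_k+o(|x_k|),\qquad s_i^{(k)}=x_{i+1}-x_i+o(|s_i|),\qquad y_i^{(k)}=Hs_i^{(k)}+o(|s_i|). \tag{4.2}$$

Near $0$, the difference $f(x)-f(0)$ lies between two positive multiples of $|x|^2$. Since $f(x_k)$ decreases, there is $C$ such that

$$|x_j|\le C|x_i|\qquad\text{for all large } i \text{ and all } j\ge i. \tag{4.3}$$

We need one lemma. It is a qualitative form of an estimate of Conn, Gould and Toint [7].

**Lemma 4.1** *Under Assumptions 4.2 and 4.4, $\mathcal B_ks_i^{(k)}=y_i^{(k)}+o(|s_i|)$ for $k-m\le i<k$, as $k\to\infty$.*

*Proof* Omit the superscript $(k)$ and put $w_j=\mathcal B_{k,j}s_i-y_i$. By (3.2), $w_{i+1}=0$. For $i<j<k$, self-adjointness of $\mathcal B_{k,j}$ gives

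$$\langle r_{k,j},s_i\rangle=\langle y_j,s_i\rangle-\langle s_j,y_i\rangle-\langle s_j,w_j\rangle .$$

By (4.2) and the symmetry of $H$, the first two terms cancel up to $o(|s_i||s_j|)$. Therefore

$$\|w_{j+1}-w_j\|=\frac{\|r_{k,j}\|\,|\langle r_{k,j},s_i\rangle|}{|\langle r_{k,j},s_j\rangle|}\le\frac{\|w_j\|}{\nu}+o(|s_i|).$$

Fewer than $m$ applications of this inequality give $w_k=o(|s_i|)$. □

We can now prove the corrected local theorem.

**Theorem 4.2** *Suppose that $m\ge d$ and that Assumptions 4.1–4.4 hold. Then*

$$\lim_{k\to\infty}\frac{\operatorname{dist}(x_{k+d+1},x^*)}{\operatorname{dist}(x_k,x^*)}=0. \tag{4.4}$$

*Proof* We have $\bar B_kz_k+\bar g_k=A_k^\flat(\mathcal B_ks_k+g_k)$ and $|\bar g_k|\le\sqrt{2m+1}\,\|g_k\|\to0$. So Assumption 4.3, read one coordinate at a time, gives

$$\langle\mathcal B_ks_k+g_k,\,v\rangle=o(\|g_k\|\|v\|)\qquad\text{for } v=g_k,\ y_{k-m}^{(k)},\dots,y_{k-1}^{(k)}. \tag{4.5}$$

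Suppose that (4.4) fails, so that $|x_{k+d+1}|\ge c|x_k|$ along a subsequence, for some $c>0$. By (4.3), the ratios $|x_{k+j}|/|x_k|$ with $0\le j\le d+1$ then lie in $[c/C,C]$. Using Assumption 4.1, pass to a further subsequence along which

$$x_{k+j}/|x_k|\to p_j\ne0,\qquad \mathcal B_{k+j}\to B_j\qquad(0\le j\le d+1).$$

Put $u_j=p_{j+1}-p_j$, and let $0\le i\le j\le d$. By (4.2), the vectors $g_{k+j}$, $s_{k+i}^{(k+j)}$ and $y_{k+i}^{(k+j)}$, divided by $|x_k|$, tend to $Hp_j$, $u_i$ and $Hu_i$ respectively. Since $m\ge d$, the pairs numbered $k,\dots,k+j-1$ are all stored at iteration $k+j$. Lemma 4.1 and (4.5) therefore become

$$B_ju_i=Hu_i\quad(i<j),\qquad B_ju_j+Hp_j\ \perp\ Hp_j,\,Hu_0,\dots,Hu_{j-1}. \tag{4.6}$$

The vectors $u_0,\dots,u_d\in\mathbb R^d$ are linearly dependent, so some $u_j$ lies in the span of its predecessors (the empty span being $\{0\}$). For this $j$, the first part of (4.6) gives $B_ju_j=Hu_j$, and hence

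$$B_ju_j+Hp_j=Hp_{j+1}.$$

The second part says that this vector is orthogonal to $Hp_j$ and to $Hu_j$. It is thus orthogonal to their sum, which is $Hp_{j+1}$ itself. So $p_{j+1}=0$, a contradiction. □

## 5 Counterexamples

Theorem 42 of [14] asserts (4.4) for every $m\ge0$. Its hypotheses are Assumptions 4.1–4.3, a Lipschitz condition on the Hessian near $x^*$, and full rank of every $A_k$.

The rank condition explains why we work in the plane. If $m\ge1$, the columns of $A_1$ lie in the span of $g_1$ and $\mathcal T_{x_0,x_1}g_0$, so full rank forces $d\le2$. If full rank is read as independence of the columns, it forces $m=0$.

In Propositions 5.1 and 5.2, $\mathcal M=\mathbb R^2$, $R_x(s)=x+s$ and $\mathcal T=I$. The objectives are $C^\infty$, so the Lipschitz condition holds. Both runs stay in a bounded set, so they can also be placed on a large flat torus if a compact manifold is wanted.

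### 5.1 The memory hypothesis

For $m=0$, Algorithm 1 is a Barzilai–Borwein method [3] with a trust region. It admits a zigzag orbit of the kind familiar from steepest descent [2]. Li and Wang [10] use such orbits for the cyclic steepest descent method.

**Proposition 5.1** *Let $m=0$, $H=\operatorname{diag}(1,4)$, $f(x)=\frac12x^THx$, $x_0=(8,1)$, $\gamma_0=\frac52$ and $\hat\Delta=4$. Then Assumptions 4.1–4.4 hold and every $A_k$ has full column rank, but (4.4) fails.*

*Proof* We claim that $x_k=(3/5)^k(8,(-1)^k)$, $\gamma_k=\frac52$ and $\Delta_k\ge4$. If this holds at $k$, then $s_k=-\frac25g_k$ is the unconstrained minimizer of the model, and it is feasible because $|s_k|\le\frac25\sqrt{80}<4$. It gives

$$x_{k+1}=\operatorname{diag}(\tfrac35,-\tfrac35)\,x_k,\qquad \rho_k=\tfrac{34}{25}>\tau_2 .$$

Since $s_k$ is parallel to $(2,\pm1)$, we have $\gamma_{k+1}=20/8$. This proves the claim.

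The residual in Assumption 4.3 is zero, Assumption 4.4 is vacuous, and $A_k$ is a single unit column. Finally, $|x_{k+3}|/|x_k|=27/125$ for all $k$. □

In this run $|(\mathcal B_k-H)s_k|=\frac32|s_k|$ for every $k$, which contradicts [14, Lemma 45].

### 5.2 The denominator test

We now take $m=2$, one of the values used in the experiments of [14]. The plan is to prescribe points and gradients, and then to interpolate them by adding disjoint bumps to a quadratic. Recent counterexamples for DFP and BFGS [11, 15] are built in the same way.

Identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $\mathrm i$. The *frame of* $s\ne0$ is the orthonormal basis $(s/|s|,\mathrm is/|s|)$. The *slope* of $\zeta$ is $\operatorname{Im}\zeta/\operatorname{Re}\zeta$. Put

$$h=\tfrac23,\qquad K_b=\begin{pmatrix}1&b\\ b&h+b^2\end{pmatrix}\succ0 .$$

The next lemma shows that pairs which almost satisfy $y=as$ can produce an operator far from $aI$.

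**Lemma 5.1** *Let $s'\ne0$ and $y'=a'(1+\mathrm ib')s'$, with $a'>0$ and $b'$ real. Let $s/s'$ have finite slope $t$, where $-1<b't<0$, and put $a^\circ=a'(1+b't)$. For every small $b>0$ there is $a>0$, tending to $a^\circ$ as $b\to0$, with the following property. If $y=a(1+\mathrm ib)s$, then the operator (3.1) formed from $(s',y')$ and $(s,y)$, in this order, is defined and has the matrix $aK_b$ in the frame of $s$.*

*Proof* Work in the frame of $s$. Take $\gamma=|y|^2/\langle s,y\rangle=a(1+b^2)$ as the unknown, and put

$$E=aK_b-\gamma I=a\begin{pmatrix}-b^2&b\\ b&h-1\end{pmatrix},\qquad \det E=-a^2b^2h .$$

The columns of $\Psi$ are

$$\psi'=y'-\gamma s'=:(p,q),\qquad \psi=y-\gamma s=Es=ab|s|(-b,1).$$

So $\Psi$ is invertible when $p+bq\ne0$. In that case it suffices to arrange that $N=\Psi^TE^{-1}\Psi$, for then $\Psi N^{-1}\Psi^T=E$.

Since $E^{-1}\psi=s$, the matrices $N$ and $\Psi^TE^{-1}\Psi$ agree except possibly in the $(1,1)$ entry. There the condition $\psi'^TE^{-1}\psi'=\langle\psi',s'\rangle$ reads

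$$F_b(\gamma):=(p+bq)^2-hp^2-hab^2(a'-\gamma)|s'|^2=0 .$$

Both $p$ and $q$ are affine in $\gamma$ and independent of $b$. The function $p=\langle y'-\gamma s',s\rangle/|s|$ is nonconstant and vanishes at $\gamma=a^\circ\in(0,a')$. For small $b$, therefore, $p+bq$ has a unique zero $\gamma(b)$. This zero tends to $a^\circ$, and $F_b(\gamma(b))<0$.

On the other hand, for each fixed $\gamma>a^\circ$ we have $F_b(\gamma)\to(1-h)p^2>0$ as $b\to0$. So $F_b$ has a first zero to the right of $\gamma(b)$. It tends to $a^\circ$, and $p+bq\ne0$ there. □

**Proposition 5.2** *Let $m=d=2$, $\tau_1=0.1$ and $\tau_2=0.75$. There are $f\in C^\infty(\mathbb R^2)$, initial data and $c_2>1$ for which Assumptions 4.1–4.3 hold, every $A_k$ has maximal rank, and*

$$\inf_k\frac{|x_{k+1}-x^*|}{|x_k-x^*|}>0 .$$

*In particular, (4.4) fails.*

*Proof* **Step 1: the first two steps.** Take $g_0=(-2,0)$, $\gamma_0=2$ and $\hat\Delta=\sqrt{43}/4$. Then $s_0=(1,0)$. Prescribe $g_1=(-1,1)$, so that $y_0=(1+\mathrm i)s_0$ and

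$$\mathcal B_1=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad A_1A_1^T=\operatorname{diag}(2,1).$$

Put $s_1=(\frac32,-\frac54)$ and $z_1=-A_1^T(\mathcal B_1s_1+g_1)$. Then

$$A_1z_1=s_1,\qquad |z_1|=\hat\Delta,\qquad (\bar B_1+I)z_1=-\bar g_1 .$$

Since $\bar B_1\succeq0$, the vector $z_1$ is the unique solution of the subproblem with radius $\hat\Delta$.

**Step 2: the later steps.** Write $y_k=a_k(1+\mathrm ib_k)s_k$ and $s_{k+1}=\zeta_ks_k$, and let $t_k$ be the slope of $\zeta_k$. Thus $a_0=b_0=1$ and $t_0=-\frac56$. Fix a small $\eta>0$ and put $\eta_k=\eta\,2^{-k^2}$. The constants in $O(\cdot)$ below do not depend on $k$ or $\eta$.

For $k=1,2,\dots$, apply Lemma 5.1 to $(s_{k-1},y_{k-1})$ and $s_k$, choosing

$$0<b_k\le\eta_k,\qquad |a_k/a_{k-1}-1-b_{k-1}t_{k-1}|\le\eta_k .$$

Then $\mathcal B_{k+1}=a_kK_{b_k}$ in the frame of $s_k$. Define

$$g_{k+1}=g_k+y_k,\qquad s_{k+1}=-\mathcal B_{k+1}^{-1}g_{k+1}.$$

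The first application gives $a_1=\frac16+O(\eta)$ and $\zeta_1=(203-36\mathrm i)/61+O(\eta)$.

We show by induction that $t_k\in[-10,-\frac1{10}]$, which allows the construction to continue. For $k\ge1$ we have $-g_{k+1}=a_k(K_{b_k}\zeta_k)s_k$, and therefore

$$K_{b_{k+1}}\zeta_{k+1}=\frac{a_k}{a_{k+1}}\,\frac{K_{b_k}\zeta_k}{\zeta_k}-1-\mathrm ib_{k+1}.$$

While $t_k$ stays in the stated interval, $a_{k+1}/a_k=1+O(\eta_k)$. It follows that

$$\zeta_{k+1}=-\frac{t_k(2t_k+3\mathrm i)}{6(1+t_k^2)}+O(\eta_k),\qquad t_{k+1}t_k=\tfrac32+O(\eta_k).$$

Since $\sum_{k\ge1}\eta_k\le\eta$, the slope $t_k$ is within $O(\eta)$ of $-\frac{36}{203}$ for odd $k$, and of $-\frac{203}{24}$ for even $k\ge2$. For small $\eta$ this closes the induction. It also gives $\frac1{20}\le|\zeta_k|\le\frac12$ for $k\ge2$.

**Step 3: the objective.** The points $x_{k+1}=x_k+s_k$ converge. Translate so that their limit is $0$. We also have $a_k\to a_*=\frac16+O(\eta)$. The operators $\mathcal B_k$, $k\ge2$, and their inverses are uniformly bounded. Hence $|g_k|$ is comparable to $|s_k|$, and $g_k\to0$.

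Put $v_k=g_k-a_*x_k$. For $k\ge1$,

$$v_k=-\sum_{j\ge k}(y_j-a_*s_j)=O(\eta_k|g_k|). \tag{5.1}$$

So $|x_k|$ is comparable to $|s_k|$, and $|x_{k+1}|\ge c|x_k|$ for some $c>0$. Up to $O(\eta)$,

$$x_0=(-7,6),\qquad x_1=(-6,6),\qquad x_2=(-\tfrac92,\tfrac{19}4).$$

For $k\ge2$ we have $g_{k+1}=(I-a_k(1+\mathrm ib_k)\mathcal B_k^{-1})g_k$. In the frame of $s_{k-1}$, this matrix is $\operatorname{diag}(0,-\frac12)+O(\eta)$. By (5.1),

$$|x_{k+1}|\le(\tfrac12+O(\eta))|x_k|\qquad(k\ge2). \tag{5.2}$$

Thus $|x_{k+1}|\le0.95|x_k|$ for all $k$, and the discs with centers $x_k$ and radii $|x_k|/50$ are disjoint.

Let $\chi$ be a smooth function, supported in the unit disc and equal to $1$ near $0$. Put $\chi_k(x)=\chi(50(x-x_k)/|x_k|)$ and

$$f(x)=\tfrac12a_*|x|^2-\tfrac12\chi_0(x)+\sum_{k\ge0}\chi_k(x)\langle v_k,x-x_k\rangle .$$

For each fixed $n$, the derivatives of order $n$ of the $k$th summand are bounded by a constant times $2^{-k^2}c^{-nk}$. So the series converges uniformly with all its derivatives, and $f\in C^\infty$. Each summand vanishes near $0$, so $\nabla f(0)=0$ and $\nabla^2f(0)=a_*I$. Moreover, $\nabla f(x_k)=g_k$ for all $k$, and $f(x_k)=\frac12a_*|x_k|^2$ for $k\ge1$.

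**Step 4: Algorithm 1 produces these points.** Direct calculation gives

$$\rho_0=\tfrac7{12}+O(\eta),\qquad \rho_1=\tfrac{467}{522}+O(\eta).$$

Hence $\Delta_1=\hat\Delta$, as required in Step 1, and the next iteration starts with radius $c_2\hat\Delta$. For $k\ge2$, (5.1) and (5.2) give

$$\mathrm{ared}\ge(\tfrac34-O(\eta))f(x_k),\qquad \mathrm{pred}=\tfrac12g_k^T\mathcal B_k^{-1}g_k\le(\tfrac32+O(\eta))f(x_k).$$

So $\rho_k\ge\frac12-O(\eta)>\tau_1$ for the step $s_k$.

It remains to check that $s_k$ solves the subproblem for $k\ge2$. Since $|t_{k-2}|\ge\frac1{10}$, the columns of $A_k$ coming from $s_{k-2}$ and $s_{k-1}$ are uniformly independent. Thus $A_k$ has rank $2$, and $s_k=A_kz$ has a solution bounded independently of $k$. Choose $c_2$ so that $c_2\hat\Delta$ exceeds this bound.

By induction, $\Delta_k\ge c_2\hat\Delta$ for $k\ge2$. As $\mathcal B_k\succ0$, every solution of the subproblem then yields the step $s_k=-\mathcal B_k^{-1}g_k$, with zero residual. Assumptions 4.1–4.3 follow, and $A_0$, $A_1$ have maximal rank by Step 1. □

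Proposition 5.1 satisfies every hypothesis of Theorem 4.2 except $m\ge d$. Proposition 5.2 satisfies every hypothesis except Assumption 4.4. So neither can be omitted. We do not claim that $d$ is the least sufficient memory in every dimension.
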